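# Removing Convexity under Nonsmooth Mixed Constraints: Exact Criteria for Relaxation and for the Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We determine which mixed constraints $u\in U(t,x)$, with closed graph and nonempty, uniformly bounded values, allow convexity assumptions to be dropped. The constraint is fixed and the dynamics vary; they may involve additional states and controls. For $U$ measurable in time and continuous in the state, the relaxation theorem holds along a given arc, for all dynamics that are one-sided Lipschitz in the state and $C^{1,1}$ in $u$, if and only if an explicit condition of Osgood type holds for the squared distance to $U(t,x)$. For time-independent $U$, the maximum principle with an absolutely continuous adjoint holds for all Lipschitz dynamics that are $C^{1,1}$ in $u$ if and only if this squared distance is locally Lipschitz in the state. If the graph of $U$ is also subanalytic, the relaxation theorem and the maximum principle for this last class are equivalent. For dynamics that are merely Lipschitz in $u$, the same statements hold with the distance in place of its square.*

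## 1 Introduction

This paper concerns the removal of convexity assumptions from optimal control problems with nonsmooth mixed constraints. The usual tool is the Filippov–Ważewski relaxation theorem, by which trajectories of the convexified system are uniform limits of ordinary ones. It is known for Lipschitz velocity sets [20], under conditions of Kamke type [16], [19], and under one-sided Lipschitz conditions [8]. Pliś [17] showed that continuity is not enough. Maximum principles without convexity are known under the bounded slope condition [4], under calmness-based qualifications [13], and under an asymptotic qualification [14]. For smooth nonregular constraints the multipliers may be measures or charges [7], [1]. These results do not say which constraints actually obstruct relaxation or the existence of an adjoint arc.

De Pinho and Silva [6] proposed to replace convexity by an "interiority" hypothesis on the constraint alone, and outlined a proof through relaxation. Example 3.2 shows that their hypotheses do not suffice. Their question remains: what must be assumed of the constraint alone? We answer it in the sense of Gould and Tolle [11], by conditions that are necessary and sufficient for a conclusion to hold in all problems sharing the constraint.

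Let the feasible control sets be nonempty and uniformly bounded, with closed graph. Take $s=1$ for dynamics that are Lipschitz in the constrained control, and $s=2$ for dynamics that are $C^{1,1}$ in it. Everything depends on how the $s$-th power of the distance to the feasible controls varies with the state.

- For constraints measurable in time and continuous in the state, Theorem 4.1 characterizes the arcs along which relaxation holds for all one-sided Lipschitz dynamics.
- For time-independent constraints, Theorem 5.2 characterizes the validity of the maximum principle for all Lipschitz dynamics.
- For time-independent subanalytic constraints, Theorem 6.1 shows that relaxation and the maximum principle are equivalent.

To our knowledge, these are the first converses of this kind to the relaxation theorem. For $s=2$ the criteria admit constraints whose control gradients vanish and whose feasible control sets are only Hölder continuous. One case is not settled exactly. For relaxation with fully Lipschitz dynamics and general constraints, our necessary and our sufficient conditions differ by a logarithmic factor.

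We study the problem (P)

$$\left\{\begin{array}{ll}\text{Minimize } l(z(0),z(1))\ \text{ subject to}&\\ \dot z(t)=f(t,z(t),u(t),v(t))&\text{a.e. }t\in[0,1],\\ u(t)\in U(t,x(t)),\quad v(t)\in V&\text{a.e. }t\in[0,1],\\ (z(0),z(1))\in C.&\end{array}\right.$$

The state is $z=(x,y)\in\mathbb R^N$ and the control is $a=(u,v)$. The mixed constraint involves $x\in\mathbb R^n$ and $u\in\mathbb R^m$, while $y$ and $v$ may have any finite dimension. The constraints of [6] correspond to $U(t,x)=\{u\in U_0(t):g(t,x,u)\leqslant0\}$.

An *arc* is an absolutely continuous function on $[0,1]$. A *process* $(z,a)$ consists of an arc and a measurable control satisfying the dynamics and the pointwise constraints; $z$ is then a *trajectory*. It is *admissible* if its endpoints lie in $C$. An admissible process $(\bar z,\bar a)$ is a *local minimizer of radius* $R>0$ if, for some $\delta>0$, it is optimal among admissible processes with $\|z-\bar z\|_\infty\leqslant\delta$ and $\|a-\bar a\|_\infty\leqslant R$. Small $R$ gives weak minimizers and large $R$ gives strong ones.

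## 2 Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball, $d_A$ for the distance to a set $A$, and $|E|$ for Lebesgue measure. We put $r_+=\max\{r,0\}$. The limiting normal cone and subdifferential are $N_A$ and $\partial$. For their calculus and for measurable selections, see [18], [20].

Throughout, $s\in\{1,2\}$ is fixed. For nonempty compact $A,A'\subset\mathbb B$, define

$$\Delta_s(A,A')=\max_{|w|\leqslant2}\big(d_{A'}(w)^s-d_A(w)^s\big).$$

This quantity satisfies the triangle inequality. Also, $\Delta_1(A,A')=\max_{u\in A}d_{A'}(u)$ and $\Delta_1^2\leqslant\Delta_2\leqslant6\Delta_1$.

For $\phi:\mathbb B\to\mathbb R$, let $[\phi]_1$ be its Lipschitz constant. Let $[\phi]_2$ be the larger of $\sup|\nabla\phi|$ and the Lipschitz constant of $\nabla\phi$.

We use four known facts.

**(F1)** Let $G:[0,1]\times\mathbb R^N\rightrightarrows\mathbb R^N$ have nonempty closed values. Suppose it is Lebesgue–Borel measurable, lower semicontinuous in $z$, and bounded by an integrable function of $t$. Then $\dot z\in G(t,z)$ has a solution on $[0,1]$ from every initial point. This is the Bressan–Łojasiewicz existence theorem; it follows from the selection theorem of [10] and Schauder's theorem.

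**(F2)** Let $\mathcal D$ be a closed bounded subset of a Hilbert space, $J:\mathcal D\to[0,\infty)$ continuous, $\bar\xi\in\mathcal D$ and $\eta>0$. There are $\xi\in\mathcal D$ and $\xi^*\in\overline{\operatorname{co}}\,\mathcal D$ such that $J(\xi)\leqslant J(\bar\xi)$ and $\xi$ minimizes $J+\eta\|\cdot-\xi^*\|^2$ on $\mathcal D$. This is the Borwein–Preiss principle [2, Thm. 2.5.2], with its series of squared distances collected into one square.

**(F3)** A finite lower semicontinuous function on an open ball is $k$-Lipschitz if all its proximal subgradients have norm at most $k$ [5, Ch. 1, Thm. 7.3].

**(F4)** Bounded subanalytic sets belong to the o-minimal structure $\mathbb R_{\rm an}$. In it, definable families of nonempty sets have definable selections. A definable real function of $r>0$ is monotone near $0$, and there it is either zero or asymptotic to $cr^\alpha$ with $c\ne0$ [9].

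## 3 Auxiliary Results

The following hypothesis on the constraint is always in force. The bound on the controls is normalized by scaling.

**(H1)** Each $U(t,x)$ is a nonempty subset of $\mathbb B$. The graph of $U(t,\cdot)$ is closed and depends measurably on $t$.

A *system* is a pair $(f,V)$, where $V$ is nonempty and compact and $f$ is measurable in $t$ and continuous in $(z,a)$. The next three hypotheses are required on each bounded set of points $(z,a)$, for a.e. $t$, with some $L\in L^1$ depending on that set.

**(H2)** $|f(t,z,a)|\leqslant L(t)$, and $[p\cdot f(t,z,\cdot,v)]_s\leqslant L(t)|p|$ for all $p\in\mathbb R^N$.

**(H3)** $(z-z')\cdot(f(t,z,a)-f(t,z',a))\leqslant L(t)|z-z'|^2$.

**(H3L)** $|f(t,z,a)-f(t,z',a')|\leqslant L(t)|(z,a)-(z',a')|$.

A system is *one-sided Lipschitz* if it satisfies H2 and H3, and *Lipschitz* if it satisfies H2 and H3L. Both classes depend on $s$. For problem (P) we add:

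**(H4)** $C$ is closed and $l$ is locally Lipschitz.

The next lemma explains the role of $\Delta_s$.

**Lemma 3.1** *Let $A,A'\subset\mathbb B$ be nonempty and compact, and put $\Delta=\Delta_s(A,A')$. Let $u\in A$, $0<\rho\leqslant1$, $M>0$ and $[\phi]_s\leqslant M$. There is $u'\in A'$ with*
$$\phi(u')\leqslant\phi(u)+2M\Delta/\rho,$$
*which also satisfies $|u'-u|\leqslant\rho$ if $\Delta\leqslant\rho^2/2$.*

*Proof.* For $s=1$, take a point of $A'$ nearest to $u$. For $s=2$, put $w=u-\rho\nabla\phi(u)/(4M)$ and take $u'\in A'$ nearest to $w$. Then $|u'-w|^2\leqslant|u-w|^2+\Delta$, and

$$\phi(u')-\phi(u)\leqslant\nabla\phi(u)\cdot(u'-u)+\frac{2M}{\rho}|u'-u|^2=\frac{2M}\rho\big(|u'-w|^2-|u-w|^2\big).$$

Finally, $|u-w|\leqslant\rho/4$, so $\Delta\leqslant\rho^2/2$ gives $|u'-w|\leqslant3\rho/4$. ∎

Interiority by itself gives no such estimate, and it does not yield the maximum principle.

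**Example 3.2** Minimize $x_2(1)$ subject to $x(0)=0$ and

$$\dot x_1=3t^2(1+u_3),\qquad\dot x_2=-u_1+(t-t^2)u_3,\qquad 2u_2-x_1\leqslant0,$$

with $u\in U_0=\{u:2u_2=u_1^3,\ |u_3|\leqslant1\}$. Since $x_1\geqslant0$, concavity gives $u_1\leqslant x_1^{1/3}\leqslant t+(x_1-t^3)/(3t^2)$. By Fubini's theorem the last term has integral $\int_0^1(t-t^2)u_3\,dt$. Hence $x_2(1)\geqslant-1/2$, and $\bar u=(t,t^3/2,0)$ is globally optimal.

Hypotheses H1–H5 of [6] hold, with $h=(0,1,0)$. Its hypothesis INT holds with $\delta=4$: if $|x_1-t^3|\leqslant4$, the control $(x_1^{1/3},x_1/2,0)$ makes the constraint active and lies within distance $4$ of $\bar u(t)$. The conclusions of [6] give $p_2=-\lambda$ and $3t^2p_1=\lambda(t-t^2)$. As $p_1$ is bounded, $\lambda=0$ and $p=0$. Thus Proposition 4.1 and Theorem 5.1 of [6] fail as stated.

## 4 Relaxation Without Regularity

Fix an arc $\bar x$ and a measurable multifunction $W(t)\subset U(t,\bar x(t))$ with nonempty closed values. The set $W(t)$ contains the controls that may be mixed. When it is not mentioned, it is all of $U(t,\bar x(t))$. A *relaxed trajectory* over $(\bar x,W)$ is an arc $\bar z=(\bar x,\bar y)$ with

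$$\dot{\bar z}(t)\in\operatorname{co}f\big(t,\bar z(t),W(t)\times V\big)\quad\text{a.e.}\tag{1}$$

We say that *relaxation holds along* $(\bar x,W)$ for a system if each such $\bar z$ is a uniform limit of trajectories starting at $\bar z(0)$.

**(H5)** For some $\delta>0$ and a.e. $t$, $U(t,\cdot)$ is Hausdorff continuous on $\bar x(t)+\delta\mathbb B$.

For $0<r\leqslant\delta$, put

$$\omega(t,r)=\max_{|b|\leqslant r}\Delta_s\big(W(t),U(t,\bar x(t)+b)\big).$$

Under H5 this is a supremum over a countable dense set of pairs $(b,w)$, so it is measurable in $t$. Our replacement for the interiority hypothesis is the following.

**(OS)** For every $j_0\geqslant1$ with $2^{-j_0}\leqslant\delta$, and every strictly decreasing sequence $(t_j)_{j\geqslant j_0}$ in $(0,1]$ with positive limit,

$$\sum_{j\geqslant j_0}\Big(1+2^j\operatorname*{ess\,sup}_{t_{j+1}\leqslant t\leqslant t_j}\omega(t,2^{-j})\Big)^{-1}=\infty.\tag{2}$$

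**Theorem 4.1** *Assume H1 and H5. Relaxation holds along $(\bar x,W)$ for every one-sided Lipschitz system if and only if OS holds.*

Necessity rests on a construction that does not use H5. A *cascade* along $(\bar x,W)$ consists, for $j\geqslant j_0\geqslant 1$, of

- times $t_j\leqslant1$ strictly decreasing to some $t_\infty>0$;
- sets $E_j\subset(t_{j+1},t_j)$ of positive measure;
- vectors $b_j\in2^{-j}\mathbb B$ and $w_j\in2\mathbb B$;
- numbers $\sigma_j>0$ with $\sum1/\sigma_j<\infty$,

such that

$$d_{U(t,\bar x(t)+b_j)}(w_j)^s-d_{W(t)}(w_j)^s\geqslant2^{-j}\sigma_j\quad\text{for }t\in E_j.\tag{3}$$

**Proposition 4.2** *Assume H1, and let a cascade along $(\bar x,W)$ be given. There is a one-sided Lipschitz system with $y=(y_0,y_1)\in\mathbb R^2$ and $V=\{-1,1\}$ for which $(\bar x,0,0)$ satisfies (1), while all trajectories from $(\bar x(0),0,0)$ have $y_1(1)\geqslant c$ for some constant $c>0$. If $\sigma_j\geqslant j^\beta$ for some $\beta>2$ and all large $j$, the system can be taken Lipschitz.*

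Both results are proved in Section 7.

Condition OS holds if $\omega(t,r)\leqslant\mu(r)$, where $\mu$ is nondecreasing and $\int_0^1dr/(r+\mu(r))=\infty$. Thus, for Lipschitz systems, a modulus $r\log(1/r)$ guarantees relaxation, while a cascade of size $r\log^\beta(1/r)$ with $\beta>2$ defeats it.

Unlike a modulus of continuity, OS depends on when the arc meets each scale. For $U(x)=\{\min(\sqrt{|x|},1)\}$ it holds along $\bar x(t)=t$ and along $\bar x(t)=1-t$. It fails along $\bar x(t)=t-1/2$, as $t_j=1/2+2^{-j}$ shows.

Continuity cannot be dispensed with. If a time-independent $U$ is not lower semicontinuous at $x_0$, the constant arc $x_0$ carries a cascade with $\sigma_j=c2^j$.

## 5 The Maximum Principle Without Convexity

Write $S(t)=\{(z,a):a\in U(t,x)\times V\}$, and for $(z,a)\in S(t)$ put

$$\mathcal E(t,z,a,p)=\big\{q:(q,0)\in\partial_{z,a}(-p\cdot f)(t,z,a)+N_{S(t)}(z,a)\big\}.$$

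Consider the following condition near an arc $\bar x$.

**(LIP)** There are $k,\delta>0$ such that $\Delta_s(U(t,x),U(t,x'))\leqslant k|x-x'|$ for a.e. $t$ and all $x,x'\in\bar x(t)+\delta\mathbb B$.

It implies H5 and OS.

**Proposition 5.1** *Let $(\bar z,\bar a)$ be a local minimizer of radius $R$ for (P). Assume H1, H2, H3L, H4 and LIP. Then there are an arc $p$ and a scalar $\lambda\geqslant0$ such that*

$$(\lambda,p(t))\ne0\quad\text{for all }t,\tag{4}$$

$$\dot p(t)\in\operatorname{co}\mathcal E(t,\bar z(t),\bar a(t),p(t))\quad\text{a.e.},\tag{5}$$

$$(p(0),-p(1))\in\lambda\partial l(\bar z(0),\bar z(1))+N_C(\bar z(0),\bar z(1)),\tag{6}$$

*and, for a.e. $t$ and all $a\in U(t,\bar x(t))\times V$ with $|a-\bar a(t)|<R$,*

$$p(t)\cdot f(t,\bar z(t),a)\leqslant p(t)\cdot f(t,\bar z(t),\bar a(t)).\tag{7}$$

For $s=1$ this is essentially contained in the theorem of Clarke and de Pinho [4]. For $s=2$ their bounded slope condition may fail. The hypothesis is exact in both cases.

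**Theorem 5.2** *Let $U$ satisfy H1 and be independent of $t$. The following are equivalent.*

*(a) The functions $x\mapsto d_{U(x)}(w)^s$ are Lipschitz on bounded sets, uniformly in $|w|\leqslant2$.*

*(b) For every problem (P) with this constraint that satisfies H2, H3L and H4, every local minimizer has multipliers satisfying (4)–(7).*

*If (a) fails, some such problem has a global minimizer for which (5) and (6) force $\lambda=0$ and $p\equiv0$. For $s=2$ it is the Mayer form of a problem with affine dynamics, quadratic cost and $C^\infty$ coefficients.*

The same condition gives relaxation under endpoint constraints, except along abnormal arcs. For Lipschitz differential inclusions, results of this type are in [15]; the idea goes back to Warga.

**Proposition 5.3** *Let $\bar z$ be a relaxed trajectory with endpoints in the closed set $C$. Assume H1, H2, H3L and LIP. If $\bar z$ is not a uniform limit of admissible trajectories, there is a nowhere vanishing arc $p$ satisfying (6) with $\lambda=0$ and, a.e.,*

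$$(\dot p,\dot{\bar z})\in\operatorname{co}\Big\{(q,f(t,\bar z,a)):\ a\in\operatorname*{arg\,max}_{U(t,\bar x)\times V}p\cdot f(t,\bar z,\cdot),\ q\in\mathcal E(t,\bar z,a,p)\Big\}.$$

The proofs are in Section 8.

## 6 Subanalytic and Scalar Mixed Constraints

In this section $U$ satisfies H1 and is independent of $t$. To (a) and (b) of Theorem 5.2 we add:

*(c) Relaxation holds along every arc for every one-sided Lipschitz system.*

*(d) Relaxation holds along every arc for every Lipschitz system.*

By Theorems 4.1 and 5.2, (b) ⇔ (a) ⇒ (c) ⇒ (d). In general (c) does not imply (a): take $U(x)=\{\psi(x)\}$ with $\psi$ log-Lipschitz but not locally Lipschitz. This cannot happen for constraints given by finitely many analytic equations and inequalities.

**Theorem 6.1** *Let $U$ satisfy H1, be independent of $t$ and have subanalytic graph. Then (a), (b), (c) and (d) are equivalent.*

*Proof.* Suppose (a) fails on a closed ball $X$. The function

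$$\mu(r)=\sup\{\Delta_s(U(x),U(x')):x,x'\in X,\ |x-x'|\leqslant r\}$$

is bounded and definable, and $\mu(r)/r$ is unbounded as $r\downarrow0$. By F4, $\mu(r)\geqslant cr^\alpha$ for small $r$, with $c>0$ and $\alpha<1$. Choose definably $x(r)$, $x'(r)$ and $w(r)$ that realize at least half of $\mu(r)$.

The coordinates of $x(r)$ are bounded and monotone near $0$. So the points $x_j=x(2^{-j})$ satisfy $\sum|x_{j+1}-x_j|<\infty$. Put $t_j=1/2+2^{-j}$, and let $E_j$ be the middle third of $[t_{j+1},t_j]$. Linear interpolation gives an arc $\bar x$ equal to $x_j$ on $E_j$ and to $\lim x_j$ on $[0,1/2]$.

For large $j$, the data $b_j=x'(2^{-j})-x_j$, $w_j=w(2^{-j})$ and $\sigma_j=\frac c22^{(1-\alpha)j}$ form a cascade along $\bar x$. By the last assertion of Proposition 4.2, (d) fails. ∎

For one smooth inequality the criterion is pointwise. As in [7], call $(x,u)$ a *phase point* if $g(x,u)=0$ and $g_u(x,u)=0$.

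**Corollary 6.2** *Let $U(x)=\{u:g(x,u)\leqslant0\}$ satisfy H1, where $g$ is a scalar $C^3$ function whose full gradient does not vanish on $\{g=0\}$. Then (a)–(d) are equivalent. For $s=1$ they hold exactly when there are no phase points. For $s=2$ they hold exactly when $g_{uu}$ has a negative eigenvalue at every phase point.*

*Proof.* Suppose the stated condition fails at a phase point $(x_0,u_0)$, and put $e=g_x/|g_x|$ there. Taylor's formula gives

$$g(x_0+re,u_0+b)\geqslant|g_x|r-K(r^2+r|b|+|b|^{s+1})$$

for $0<r\leqslant1$ and $|b|\leqslant2$. Hence $d_{U(x_0+re)}(u_0)^s\geqslant cr^{s/(s+1)}$ for small $r$. The constant arc $x_0$ then carries a cascade with $\sigma_j=c2^{j/(s+1)}$, so (d) fails.

Now suppose the condition holds. By compactness and the triangle inequality for $\Delta_s$, (a) follows from a local estimate near each point $(x_0,u_0)$ of the graph:

$$d_{U(x')}(w)^s\leqslant|u-w|^s+k|x'-x|.$$

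Here $u\in U(x)$, the points $(x,u)$ and $(x',u)$ are near $(x_0,u_0)$, and $|w|\leqslant2$. The estimate is clear if $g(x_0,u_0)<0$. If $g_u(x_0,u_0)\ne0$, move $u$ by $O(|x'-x|)$ against this gradient.

There remains a phase point, with $s=2$. Choose a unit vector $h$ with $g_{uu}[h,h]\leqslant-2c<0$ nearby. Put $\varepsilon=K|x'-x|>0$, with $K$ a local Lipschitz constant of $g$, and $\beta=g_u(x',u)\cdot h$. For small $\tau$,

$$g(x',u+\tau h)\leqslant\varepsilon+\beta\tau-c\tau^2.$$

Both $\varepsilon$ and $\beta$ are small. So the roots $\tau_-<0<\tau_+$ of the right side are small, and $u+\tau_\pm h\in U(x')$. Weight the roots to have mean zero. Their second moment is $-\tau_-\tau_+=\varepsilon/c$, so the mean of $|u+\tau_\pm h-w|^2$ is $|u-w|^2+\varepsilon/c$. One of the two points gives the estimate. ∎

For instance, let $g=\frac1{10}\sin x-u^2+2u^4$. At $x=0$ the set $U(x)$ splits into two intervals at a square root rate. Statements (a)–(d) all hold for $s=2$ and all fail for $s=1$.

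## 7 Proof of Theorem 4.1 and Proposition 4.2

Steps 1 and 2 prove sufficiency, using the extremal aiming idea of Krasovskii and Subbotin [12]. Steps 3–5 prove necessity. The initial error is created as in Pliś's example [17], and the cascade then amplifies it one scale at a time.

**Step 1:** *OS provides thin tubes.* Let $\bar z$ satisfy (1). Take $L\geqslant1$ valid for all controls in $\mathbb B\times V$ and all states within distance $1$ of $\bar z$. Fix any large $j_0$.

Define $\varrho$ backwards in time from $t_{j_0}=1$ and $\varrho(1)=2^{-j_0}$. To the left of $t_j$, let

$$\dot\varrho(t)=2L(t)\big(2^{-j}+\omega(t,2^{-j})\big)$$

until the time $t_{j+1}$ at which $\varrho=2^{-j-1}$. Stop if $t=0$ is reached.

If the construction never stops, the $j$-th term of (2) is at most $4\int_{t_{j+1}}^{t_j}L$. The series then converges, so OS forces $t_j\to0$, and we put $\varrho(0)=0$. In either case $\varrho$ is an arc. Since $\omega$ is nondecreasing in $r$,

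$$0<\varrho(t)\leqslant2^{-j_0}\ \text{ for }t>0,\qquad\dot\varrho\geqslant2L\big(\varrho+\omega(t,\varrho)\big)\ \text{ a.e.}\tag{8}$$

**Step 2:** *A trajectory in the tube.* Let $z^*=(x^*,y^*)$ be the projection of $z$ onto $\bar z(t)+\varrho(t)\mathbb B$, and put $e=z^*-\bar z(t)$. Define

$$G(t,z)=\operatorname{cl}\big\{\eta\in f(t,z^*,U(t,x^*)\times V):\ e\cdot(\eta-\dot{\bar z}(t))<\varrho(t)\dot\varrho(t)\big\},$$

with $G=\{0\}$ on the exceptional null set of times.

This set is nonempty. By (1), some $(u,v)\in W(t)\times V$ has $e\cdot(f(t,\bar z,u,v)-\dot{\bar z})\leqslant0$. By H3, replacing $\bar z$ by $z^*$ in $f$ adds at most $L\varrho^2$. By Lemma 3.1 with $\rho=1$ and $M=L\varrho$, replacing $u$ by a suitable $u'\in U(t,x^*)$ adds at most $2L\varrho\,\omega(t,\varrho)$. By (8), the total is less than $\varrho\dot\varrho$.

The map $G(t,\cdot)$ is lower semicontinuous, by H5 and the strictness of the inequality. The multifunction $f(t,z^*,U(t,x^*)\times V)$ has a countable dense family of jointly measurable selections. The set $G(t,z)$ meets an open set exactly when one of these selections lies in it and satisfies the strict inequality. So $G$ is jointly measurable, and it is bounded by $L$.

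By F1 there is an arc with $\dot z\in G(t,z)$ and $z(0)=\bar z(0)$. Where $|z-\bar z|>\varrho$, we have $e=\varrho(z-\bar z)/|z-\bar z|$, and so $\frac d{dt}|z-\bar z|\leqslant\dot\varrho$ a.e. Hence $(|z-\bar z|-\varrho)_+$ is nonincreasing and therefore zero. Thus $z^*=z$, and Filippov's selection theorem shows that $z$ is a trajectory. It lies within $2^{-j_0}$ of $\bar z$, which proves sufficiency.

**Step 3:** *Failure of OS gives a cascade.* Suppose the series (2) converges, and put

$$\sigma_j=2^{j-1}\operatorname*{ess\,sup}_{[t_{j+1},t_j]}\omega(\cdot,2^{-j}).$$

After discarding finitely many indices, $\sigma_j>0$ and $\sum1/\sigma_j<\infty$. Since $\omega$ is a supremum over countably many pairs $(b,w)$, one pair satisfies (3) on a set of positive measure. It remains to prove Proposition 4.2.

**Step 4:** *A one-sided Lipschitz system with a gap.* Shrink each $E_j$ to a compact set of positive measure. Inside $(t_{j+1},t_j)$, choose an interval $I_j^+$ before $E_j$ and an interval $I_j^-$ after it. Write $h=x-\bar x(t)$, $r_j=2^{-j}$ and $\chi(\tau)=\min\{\tau_+,1\}$. Define the dynamics by

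$$\begin{array}{ll}\dot y_0=v,\quad\dot y_1=y_0^2&\text{on }[0,t_\infty],\\[4pt] (\dot h,\dot y_1)=\dfrac{(\pm b_j,-r_j)}{|I_j^\pm|}\,\chi\Big(\dfrac{r_jy_1\mp b_j\cdot h}{r_j^2}\Big)&\text{on }I_j^\pm,\\[10pt] \dot y_1=\dfrac5{\sigma_j|E_j|}\big(|u-w_j|^s-d_{W(t)}(w_j)^s\big)&\text{on }E_j.\end{array}$$

All derivatives of $h$, $y_0$ and $y_1$ that are not listed are zero.

Hypothesis H2 holds because $\sum r_j$ and $\sum1/\sigma_j$ are finite. On $I_j^\pm$ the field is a positive multiple of $Z\mapsto-\nu\,\chi(\nu\cdot Z/r_j^2)$, where $Z=(h,y_1)$ and $\nu=(\mp b_j,r_j)$. As $\chi$ is nondecreasing, H3 holds there with constant zero. It clearly holds elsewhere.

The arc $(\bar x,0,0)$ satisfies (1). Indeed, mix $v=\pm1$ equally, and on $E_j$ use a point of $W(t)$ nearest to $w_j$.

Take any trajectory from $(\bar x(0),0,0)$. We claim that

$$h(t_{j+1})=0,\ \ y_1(t_{j+1})\geqslant3r_j\quad\Longrightarrow\quad h(t_j)=0,\ \ y_1(t_j)\geqslant6r_j=3r_{j-1}.\tag{9}$$

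On $I_j^+$ the equation involves no control and has a unique solution. That solution is the uniform translation by $(b_j,-r_j)$, because along this translation the argument of $\chi$ is at least $(y_1-|h|)/r_j\geqslant1$. So $h=b_j$ and $y_1\geqslant2r_j$ on arrival at $E_j$. There, by (3), every feasible control raises $y_1$ by at least $5r_j$ in total. On $I_j^-$ the state is likewise translated by $(-b_j,-r_j)$. This proves (9).

Since $|\dot y_0|=1$ on $[0,t_\infty]$, we have $y_1(t_\infty)>0$, while $h(t_\infty)=0$. By continuity, $y_1-|h|\geqslant3r_j$ on $[t_{j+1},t_j]$ for all large $j$. For these $j$ the factor $\chi$ equals $1$, so $h(t_j)=h(t_{j+1})$. This common value is the limit $h(t_\infty)=0$.

Thus the premise of (9) holds for all large $j$. Downward induction gives $y_1(1)\geqslant6r_{j_0}$, a bound independent of the trajectory.

**Step 5:** *The Lipschitz variant.* Increase $j_0$ so that $\sigma_j\geqslant j^\beta$ for $j\geqslant j_0$, and put $\gamma_j=j^{\beta/2}r_j$. On $I_j^\pm$ use instead

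$$\dot h=\pm b_j\,\chi(y_1/\gamma_j)/|I_j^\pm|,\qquad\dot y_1=0.$$

On $E_j$ replace the factor $5$ by $2j^{\beta/2}$. The bounds and Lipschitz constants of these fields have integrals $O(j^{-\beta/2})$ over $[t_{j+1},t_j]$. These are summable, so H2 and H3L hold.

If $h=0$ and $y_1\geqslant\gamma_j$ at $t_{j+1}$, then $h=0$ and $y_1\geqslant2\gamma_j\geqslant\gamma_{j-1}$ at $t_j$. Since $\gamma_j\to0$, the induction starts as before, and $y_1(1)\geqslant2\gamma_{j_0}$. ∎

## 8 Proof of the Results of Section 5

Steps 1–4 prove Proposition 5.1, and with it (a) ⇒ (b). We decouple the state as in Clarke [3]. A quadratic variational principle is used because Lemma 3.1 with $s=2$ requires smooth perturbations.

**Step 1:** *Perturbed problems.* Take the same $\delta\leqslant1$ in LIP and in the definition of local minimizer. Reparametrize time by the normalized integral of $1+L$. This preserves the hypotheses and conclusions, so we may take $L$ constant.

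Let $D=\operatorname{diam}(\mathbb B\times V)$, $K=4L+2(4+D^2)$ and $\rho_0=\min\{1,R/4\}$. For $i\geqslant1$, put

$$\rho_i=\frac{\rho_0}i,\qquad\delta_i=\min\Big\{\delta,\frac{\rho_i^2}{4k}\Big\},\qquad\theta_i(t,a)=\frac K{\rho_i^2}\big(|a-\bar a(t)|-R+2\rho_i\big)_+^2.$$

The function $\theta_i$ is $C^{1,1}$ in $a$ and vanishes for $|a-\bar a(t)|\leqslant R/2$. Between states in $\bar x(t)+\delta_i\mathbb B$, LIP gives $\Delta_s\leqslant\rho_i^2/2$. Set

$$S_i(t)=\{(\zeta,a)\in S(t):|\zeta-\bar z(t)|\leqslant\delta_i,\ |a-\bar a(t)|\leqslant R\}.$$

Let $\bar c=(\bar z(0),\bar z(1))$. Let $\mathcal D_i$ consist of the triples $\xi=(c,\zeta,a)$ where $c=(c^0,c^1)\in C\cap(\bar c+\delta\mathbb B)$ and $(\zeta,a)$ is a measurable selection of $S_i$. This set is closed and bounded in $\mathbb R^{2N}\times L^2\times L^2$, and it contains $\bar\xi=(\bar c,\bar z,\bar a)$. For $\varepsilon>0$, define

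$$z_\xi(t)=c^0+\int_0^tf(\tau,\zeta,a)\,d\tau,$$

$$\Phi(\xi)=\Big((l(c)-l(\bar c)+\varepsilon)_+^2+|z_\xi(1)-c^1|^2+\|z_\xi-\zeta\|_2^2\Big)^{1/2}.$$

A zero of $\Phi$ would give a competing admissible process of lower cost, so $\Phi>0$ on $\mathcal D_i$. Apply F2 with $\eta=1/i$ to

$$J(\xi)=\Phi(\xi)+\frac1i\|\xi-\bar\xi\|^2+\int_0^1\theta_i(t,a)\,dt.$$

Since $J(\bar\xi)=\varepsilon$, we obtain $\xi_i=(c_i,\zeta_i,a_i)$ and $\xi_i^*$ such that, with $z_i=z_{\xi_i}$ and $\Phi_i=\Phi(\xi_i)$,

$$0<\Phi_i\leqslant\varepsilon,\qquad\|\xi_i-\bar\xi\|^2\leqslant i\varepsilon,\qquad\|z_i-\bar z\|_\infty\leqslant(1+L)\sqrt{i\varepsilon}.\tag{10}$$

We take $\varepsilon$ small enough that $\|z_i-\bar z\|_\infty\leqslant\delta_i/4$ and $|c_i-\bar c|<\delta$. It is fixed in Step 4.

**Step 2:** *Their multipliers.* Define

$$\lambda_i=\frac{(l(c_i)-l(\bar c)+\varepsilon)_+}{\Phi_i},\qquad p_i(1)=\frac{c_i^1-z_i(1)}{\Phi_i},\qquad\dot p_i=\frac{z_i-\zeta_i}{\Phi_i}.$$

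Then

$$\lambda_i^2+|p_i(1)|^2+\|\dot p_i\|_2^2=1,\qquad\|p_i\|_\infty\leqslant2.\tag{11}$$

We have $\Phi\leqslant\Phi_i/2+\Phi^2/(2\Phi_i)$, with equality at $\xi_i$. So $\xi_i$ remains a minimizer of the perturbed functional when $\Phi$ is replaced by $\Phi^2/(2\Phi_i)$. Varying $c$ gives

$$(p_i(0),-p_i(1))\in\lambda_i\partial l(c_i)+N_C(c_i)+O(1/i)\mathbb B.\tag{12}$$

Let $Q_i(t,\zeta,a)$ be the sum of the integrands of the two quadratic terms with coefficient $1/i$. On $(\bar z(t)+\delta_i\mathbb B)\times\mathbb B\times V$ we have $0\leqslant Q_i\leqslant2(4+D^2)/i$, and its first and second derivatives are $O(1/i)$. Put

$$\Psi_i(t,\zeta,a)=-p_i(t)\cdot f(t,\zeta,a)+\frac{|\zeta-z_i(t)|^2}{2\Phi_i}+\theta_i(t,a)+Q_i(t,\zeta,a).$$

Replace $(\zeta_i,a_i)$ by another selection $(\zeta,a)$ of $S_i$ on a set $E$. The arc $z_i$ changes by $O(|E|)$ uniformly. Expanding the squares and integrating by parts, we find that the functional changes by

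$$\int_E\big(\Psi_i(t,\zeta,a)-\Psi_i(t,\zeta_i,a_i)\big)\,dt+O(|E|^2).$$

By measurable selection and the choice of small sets $E$, it follows that

$$(\zeta_i(t),a_i(t))\ \text{ minimizes }\Psi_i(t,\cdot)\text{ on }S_i(t)\quad\text{a.e.}\tag{13}$$

**Step 3:** *The adjoint estimate.* We test (13) three times, always with $\zeta=z_i(t)$. Write $x_i$ for the $x$-component of $z_i$, and $a_i=(u_i,v_i)$.

First, Lemma 3.1 gives $u'\in U(t,x_i(t))$ within $\rho_i$ of $\bar u(t)$. Testing with $(u',\bar v(t))$ yields $\theta_i(t,a_i(t))\leqslant K$. Hence $|a_i(t)-\bar a(t)|\leqslant R-\rho_i$.

Next, apply Lemma 3.1 at $u_i(t)$ with $\rho=\rho_i$. Take for $A$ and $A'$ the feasible sets of $u$ at the states $\zeta_i(t)$ and $z_i(t)$, and take

$$\phi(u)=(-p_i\cdot f+Q_i+\theta_i)(t,z_i(t),u,v_i(t)).$$

The resulting point $(z_i(t),u',v_i(t))$ lies in $S_i(t)$. So (13) and LIP give

$$\frac{|\zeta_i-z_i|^2}{2\Phi_i}\leqslant\Big(L|p_i|+O(1/i)+\frac{2k[\phi]_s}{\rho}\Big)|\zeta_i-z_i|.$$

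Therefore $|\dot p_i|\leqslant K_i$ a.e., with $K_i$ independent of $\varepsilon$.

Finally, let $B_i=\{t:|a_i(t)-\bar a(t)|>R/4\}$. For $t\notin B_i$, repeat the last argument with $\rho=\rho_0$ and with $\theta_i$ omitted from $\phi$. This is allowed because both controls lie within $R/2$ of $\bar a(t)$, where $\theta_i$ vanishes. Now $[\phi]_s\leqslant L|p_i|+O(1/i)$, and hence

$$|\dot p_i(t)|\leqslant K_0\big(|p_i(t)|+1/i\big)\quad\text{for a.e. }t\notin B_i,\tag{14}$$

with $K_0$ independent of $i$ and $\varepsilon$.

**Step 4:** *Passage to the limit.* By (10), $|B_i|\leqslant16i\varepsilon/R^2$. Fix $\varepsilon=\varepsilon_i$ so small that also

$$i\varepsilon_i\leqslant2^{-i},\qquad K_i^2|B_i|\leqslant2^{-i},\qquad K_i\varepsilon_i\leqslant\delta_i/4.$$

Then $a_i\to\bar a$ a.e. and $|\zeta_i-\bar z|\leqslant\delta_i/2$.

Along a subsequence, $\lambda_i\to\lambda$, $p_i\to p$ uniformly, and $\dot p_i\to\dot p$ weakly in $L^2$. By (14),

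$$\|\dot p_i\|_2\leqslant K_0(\|p_i\|_\infty+1/i)+2^{-i/2}.$$

So (11) gives $\lambda+\|p\|_\infty>0$. Condition (6) follows from (12).

For a.e. $t$ and all large $i$, we have $t\notin B_i$, and the bounds defining $S_i(t)$ are inactive. By (13) and the sum rule,

$$(\dot p_i(t),0)\in\partial(-p_i(t)\cdot f)(t,\zeta_i(t),a_i(t))+N_{S(t)}(\zeta_i(t),a_i(t))+O(1/i)\mathbb B.\tag{15}$$

By (14) and (15), the sequence $\dot p_i(t)$ is bounded, and its cluster points lie in $\mathcal E(t,\bar z,\bar a,p)\cap K_0|p(t)|\mathbb B$. Mazur's lemma gives (5) and $|\dot p|\leqslant K_0|p|$. Gronwall's inequality then gives (4).

For $a=(u,v)$ as in (7), LIP provides $u_i'\in U(t,x_i(t))$ tending to $u$. For large $i$, the point $(z_i(t),u_i',v)$ lies in $S_i(t)$ and $\theta_i$ vanishes there. By (13),

$$p_i\cdot f(t,z_i,u_i',v)\leqslant p_i\cdot f(t,\zeta_i,a_i)+O(1/i).\tag{16}$$

The limit is (7). This proves Proposition 5.1.

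**Step 5:** *Proof of Proposition 5.3.* Shrink $\delta$ so that no admissible trajectory lies within $\delta$ of $\bar z$. For $\varepsilon\leqslant\delta_i$, Theorem 4.1 gives a process $(z^\varepsilon,a^\varepsilon)$ starting at $\bar z(0)$ with $\|z^\varepsilon-\bar z\|_\infty\leqslant\varepsilon$.

In Step 1, take $\bar\xi=(\bar c,z^\varepsilon,a^\varepsilon)$, $\bar a=a^\varepsilon$ and $R=4D$, and delete the cost term from $\Phi$. Then $\Phi>0$ on $\mathcal D_i$, $J(\bar\xi)\leqslant\varepsilon$, $\theta_i=0$, $B_i=\emptyset$ and $\lambda_i=0$. The last bound in (10) increases by $\varepsilon$. With $\varepsilon_i$ chosen as before, (11)–(16) are unchanged.

We obtain a nonzero limit $p$ satisfying (6) with $\lambda=0$. Moreover, $(\dot p_i,\dot z_i)$ tends weakly to $(\dot p,\dot{\bar z})$. For a.e. $t$, (15) and (16) show that at each cluster point $(q,a)$ of $(\dot p_i(t),a_i(t))$, the control $a$ maximizes $p\cdot f$ and $q\in\mathcal E(t,\bar z,a,p)$. Mazur's lemma gives the stated inclusion. By (14) and Gronwall's inequality, $p$ never vanishes.

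**Step 6:** *Necessity in Theorem 5.2.* Suppose (a) fails. The functions $x\mapsto d_{U(x)}(w)^s$ are bounded and lower semicontinuous. By F3 there are $w_j\in2\mathbb B$, bounded points $x_j$, and proximal subgradients $q_j$ with $|q_j|\to\infty$. Boundedness makes the proximal inequalities global: for some $\kappa_j>0$,

$$d_{U(x_j+h)}(w_j)^s\geqslant d_{U(x_j)}(w_j)^s+q_j\cdot h-\kappa_j|h|^2\quad\text{for all }h.\tag{17}$$

Pass to a subsequence with $|x_j-x_\infty|\leqslant2^{-j^2}$ and $|q_j|\geqslant j2^{j^2}$.

Put $I_j=[4^{-j},2\cdot4^{-j}]$. Interpolation by rescaled copies of one cutoff function gives a $C^\infty$ arc $\bar x$ equal to $x_j$ on $I_j$. Let $\beta_j\geqslant0$ be rescaled copies of one smooth bump, supported in $I_j$, with $\int\beta_j=2^{-j^2}$. The function

$$\pi(t)=\int_t^1\sum_j\beta_j(\tau)q_j\,d\tau$$

is smooth on $(0,1]$. It is unbounded, since its increment across $I_j$ has norm at least $j$.

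Choose a decreasing sequence $\varepsilon_j>0$ with $\sum_j(|q_j|\varepsilon_j+\kappa_j\varepsilon_j^2)\leqslant1$. Then choose a function $\alpha$, positive on $(0,1]$, such that $\alpha\leqslant\varepsilon_j$ on $[0,2\cdot4^{-j}]$ and both $\alpha$ and $\alpha\pi$ extend smoothly to $[0,1]$. A locally finite smooth partition of unity on $(0,1]$, summed with small enough positive weights, provides it.

Consider the problem of minimizing $y(1)$ subject to $(x(0),y(0))=(x_\infty,0)$, $u\in U(x)$, $v\in\mathbb B\subset\mathbb R^n$ and

$$\dot x=\dot{\bar x}(t)+\alpha(t)v,\qquad\dot y=\sum_j\beta_j(t)|u-w_j|^s-\alpha(t)\pi(t)\cdot v+|v|^2.$$

It satisfies H2, H3L and H4, and for $s=2$ its coefficients are $C^\infty$. Take $\bar v=0$ and a measurable $\bar u(t)\in U(\bar x(t))$ that is nearest to $w_j$ on $I_j$.

For any admissible process, put $h(t)=x(t)-\bar x(t)=\int_0^t\alpha v$. On $I_j$ we have $|h|\leqslant\varepsilon_j\|v\|_2$. Fubini's theorem, justified by $\sum|q_j|\varepsilon_j<\infty$, gives

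$$\sum_j\int_0^1\beta_j\,q_j\cdot h\,dt=\int_0^1\alpha\pi\cdot v\,dt.$$

Therefore (17) yields

$$y(1)-\bar y(1)\geqslant\Big(1-\sum_j\kappa_j\varepsilon_j^2\Big)\|v\|_2^2\geqslant0,$$

and the reference process is a global minimizer.

Suppose $\lambda$ and $p=(p_x,p_y)$ satisfy (5) and (6). Normals to $S$ along this process have zero $y$- and $v$-components. Hence $p_y\equiv-\lambda$ and $\alpha(t)(p_x(t)+\lambda\pi(t))=0$ a.e. Since $\alpha>0$ on $(0,1]$, $p_x$ is bounded and $\pi$ is not, we conclude that $\lambda=0$ and $p\equiv0$. ∎

## References

[1] J. A. Becerril and K. L. Cortez, Nondegeneracy conditions for control problems with nonregular mixed constraints, arXiv:2608.13834, 2026.

[2] J. M. Borwein and Q. J. Zhu, *Techniques of Variational Analysis*, Springer, New York, 2005.

[3] F. Clarke, Necessary conditions in dynamic optimization, *Mem. Amer. Math. Soc.*, vol 173, no 816, 2005.

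[4] F. Clarke and M. R. de Pinho, Optimal control problems with mixed constraints, *SIAM J. Control Optim.*, vol 48, 2010, pp 4500-4524.

[5] F. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[6] M. R. de Pinho and G. N. Silva, *Nonconvex Optimal Control Problems with Nonsmooth Mixed State Constraints*.

[7] A. V. Dmitruk and N. P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint, arXiv:2202.01707, 2022.

[8] T. Donchev, E. Farkhi and B. S. Mordukhovich, Discrete approximations, relaxation, and optimization of one-sided Lipschitzian differential inclusions in Hilbert spaces, *J. Differential Equations*, vol 243, 2007, pp 301-328.

[9] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, vol 84, 1996, pp 497-540.

[10] A. Fryszkowski, Continuous selections for a class of non-convex multivalued maps, *Studia Math.*, vol 76, 1983, pp 163-174.

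[11] F. J. Gould and J. W. Tolle, A necessary and sufficient qualification for constrained optimization, *SIAM J. Appl. Math.*, vol 20, 1971, pp 164-172.

[12] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, New York, 1988.

[13] A. Li and J. J. Ye, Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints, arXiv:1512.00953, 2015.

[14] R. B. Moreira and V. A. de Oliveira, A new constraint qualification for mixed constrained optimal control, arXiv:2605.16021, 2026.

[15] M. Palladino and R. B. Vinter, Minimizers that are not also relaxed minimizers, *SIAM J. Control Optim.*, vol 52, 2014, pp 2164-2179.

[16] G. Pianigiani, On the fundamental theory of multivalued differential equations, *J. Differential Equations*, vol 25, 1977, pp 30-38.

[17] A. Pliś, Trajectories and quasitrajectories of an orientor field, *Bull. Acad. Polon. Sci.*, vol 11, 1963, pp 369-370.

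[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[19] A. Tolstonogov, *Differential Inclusions in a Banach Space*, Kluwer, Dordrecht, 2000.

[20] R. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.
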